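\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Simpler Proofs for Covert Communications on\\ Renewal Packet Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soltani, Goeckel, Towsley, and Houmansadr asked how much a relay, Alice, can communicate covertly on a renewal stream of $N$ packets. Their answers are order $\sqrt N$ inserted packets if the warden cannot authenticate packets, and order $N$ bits carried by packet timings if he can and Alice shares a secret key with her receiver. We give short, self-contained proofs of both results. For achievability, we assume only that the inter-arrival times have a density and a finite mean. In the first scenario, Alice inserts order $\sqrt N$ packets and, with high probability, ends within one time unit of the original schedule. If the inter-arrival variance is finite, the insertion of $\omega(\sqrt N)$ packets is detected, both for any scheme that ends at most $\mathcal O(\sqrt N)$ behind schedule and for the original two-phase scheme. In the second scenario, Alice conveys order $N$ bits through any stable first-in-first-out single-server queue with i.i.d.\ service times, at a rate that does not depend on the covertness and error targets. The schemes use two operations: occasionally resampling an inter-arrival time, and swapping two adjacent ones. No Fisher information expansion, analysis of buffer underflow, or capacity formula is needed.
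\end{abstract}

\section{Introduction}
Encryption hides what a message says, but an observer still learns that a message was sent. Covert communication aims to hide this fact as well. On the additive white Gaussian noise channel, order $\sqrt n$ bits, and no more, can be sent covertly in $n$ channel uses~\cite{bash}. Soltani, Goeckel, Towsley, and Houmansadr brought the question to packet streams, first with Poisson timings~\cite{poisson} and then with renewal timings~\cite{source}. They revisited packet insertion in~\cite{journal}. Covert timing channels through queues have also been studied for a transmitter who chooses the packet times freely~\cite{mukherjee}, and queues have been used as encoders that preserve the statistics of a stream~\cite{ezzeddine}.

In the setting of~\cite{source}, Jack sends packets to Steve, and the gaps between them are i.i.d.\ with probability density function (pdf) $p_0$ and finite mean. Alice relays the packets and wishes to reach Bob without alerting the warden Willie. The proofs in~\cite{source,journal} change the rate of the stream by rescaling every gap. Rescaling is what creates the need for smoothness conditions on $p_0$ and for an expansion of the relative entropy. In~\cite{source}, Alice then transmits on a clock that is independent of Jack's. Her buffer therefore fluctuates, and one must show that it does not run out.

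We avoid both difficulties by building Alice's stream from Jack's own gaps. With a small probability $\rho$, Alice is offered a fresh sample from $p_0$, which she may use in place of the current gap. Whichever offers she accepts, the pdf of the gap stays between $(1-\rho)p_0$ and $(1+\rho)p_0$. This observation yields the covertness bound in both scenarios (Lemma~\ref{lem:offer}).

In the first scenario, Willie cannot authenticate packets. Alice sends her own packets first, and then recovers the lost time by accepting offers that shorten a gap. This inserts order $\sqrt N$ packets in a stream of length $N$ (Theorem~\ref{th:insert}). Theorem~\ref{th:converse} is the converse. It assumes finite variance, as does the proof in~\cite{source}. It applies to the two-phase scheme of~\cite{source} and to every scheme whose final delay is $\mathcal O(\sqrt N)$.

In the second scenario, Willie authenticates packets, Alice and Bob share a secret codebook, and Bob sits behind a stable queue with i.i.d.\ service times. Alice first accepts offers that lengthen a gap, until she is a constant time behind Jack. She then encodes each code symbol in the order of two adjacent gaps. A swap preserves their sum, so her reserve of time is never used up. Bob decodes by correlation and receives order $N$ bits (Theorem~\ref{th:timing}).

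Several ingredients come from earlier work. Buffering before signaling with a secret random codebook is the plan of~\cite{poisson,source}, and bounding Willie's errors by relative entropy follows~\cite{bash}. Hiding a bit in the order of two i.i.d.\ symbols is due to Ryabko and Ryabko~\cite{ryabko}, who relate it to von Neumann's method for producing fair bits. Their setting has no causality constraint and no noise. Choosing between two samples of a cover distribution is familiar from rejection-sampling steganography~\cite{hopper}. Lemma~\ref{lem:queue} is classical~\cite{lindley,loynes}, and we include its proof. Our contribution is the way these ideas are combined to prove the theorems of~\cite{source}.

Section~II gives the model, and Section~III reviews the known results. Section~IV contains all of the constructions and their analysis. Sections~V and~VI discuss the results and conclude.

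\section{System Model, Definitions, and Metrics}
\subsection{System Model}
Jack's $i$th packet reaches Alice at time $\tau_i=X_1+\dots+X_i$. The gaps $X_i$ are positive and i.i.d., with pdf $p_0$ and mean $1/\lambda<\infty$. The first $N$ packets form the stream of length $N$, and Jack keeps transmitting afterwards. Alice knows $p_0$ and has private randomness. She may hold Jack's packets, and she forwards them in order.

Willie is located between Alice and Bob. He knows $p_0$, Alice's scheme, and its parameters. We let him observe the entire sequence of gaps in Alice's output, including the gap that starts at time $0$.

{\em Scenario 1 (Packet insertion):} Willie cannot tell Alice's packets from Jack's, so Alice may add her own. Bob recognizes and removes them. Alice and Bob share no codebook.

{\em Scenario 2 (Packet timing):} Alice may only delay Jack's packets. She shares with Bob a random codebook, which is hidden from Willie and used for one message. Bob observes the numbered departures from a first-in-first-out single-server queue fed by Alice's output. The service times $S_i$ are i.i.d.\ with mean $1/\mu<1/\lambda$, and the initial workload is almost surely finite. Both are independent of everything else. The $G/M/1$ queue in equilibrium of~\cite{source} is a special case.

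\subsection{Definitions}
Let $Y_i$ be the gap in Alice's output that ends with Jack's $i$th packet. That packet leaves Alice at time $\tau_i+\ell_i$, and we call $\ell_i$ its \emph{lag}. If nothing is inserted between Jack's packets $i-1$ and $i$, then
\begin{equation}\label{eq:lag}
\ell_i=\ell_{i-1}+Y_i-X_i .
\end{equation}

Willie tests $H_0$, under which Alice forwards every packet at once, against $H_1$, under which she runs her scheme. Let $\PP_0$ and $\PP_1$ be the corresponding laws of his observations, averaged over all that is hidden from him. Let $\PP_{FA}$ and $\PP_{MD}$ be his probabilities of false alarm and missed detection. Throughout, $0<\epsilon,\zeta<1$, and $\mathcal D$ denotes relative entropy in nats.

\begin{definition}[Covertness]
A scheme is \emph{$\epsilon$-covert} if every test has $\PP_{FA}+\PP_{MD}\ge 1-\epsilon$.
\end{definition}

\begin{definition}[Reliability]
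A scheme for Scenario 2 is \emph{$\zeta$-reliable} if, for each message, the probability that Bob fails to recover it is at most $\zeta$. The probability includes the choice of the codebook.
\end{definition}

\subsection{Metrics}
In Scenario 1, Alice \emph{inserts $k$ packets with delay $\Delta$} if, with probability tending to one as $N\to\infty$, she has sent at least $k$ packets of her own and Jack's first $N$ packets by time $\tau_N+\Delta$. Here $k$ and $\Delta$ may depend on $N$. In Scenario 2, we count the bits conveyed by the first $N$ packets.

\section{Known Results}
The Poisson case is treated in~\cite{poisson}. For renewal channels, the main results of~\cite{source} are the following. The achievability statements assume third-order regularity conditions on the scale family of $p_0$.
\begin{itemize}
\item In Scenario 1, Alice can covertly insert order $\sqrt N$ packets~\cite[Theorem 3]{source}. No bound on the delay is required, and the scheme ends with a backlog of order $\sqrt N$.
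\item If she uses that two-phase scheme to insert $\omega(\sqrt N)$ packets, Willie detects her~\cite[Theorem 4]{source}. The proof uses a finite inter-arrival variance.
\item In Scenario 2, Alice can covertly and reliably send order $N$ bits~\cite[Theorem 5]{source}. The service is exponential, and the capacity bound
\begin{equation}\label{eq:oldrate}
\lambda\log(\mu/\lambda)-\lambda\,\mathcal D\big(p_0(x)\,\|\,\lambda e^{-\lambda x}\big),
\end{equation}
derived by the information-spectrum method of~\cite{av}, must be positive.
\end{itemize}
As its authors point out, the analysis of buffer underflow in~\cite{source} approximates the buffer by a simple random walk. The later paper~\cite{journal} mentions a possible repair and proves the insertion result by another scheme, which also allows Willie to sit after Bob. It retains the rescaling lemma and its regularity conditions. We use none of these results.

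\section{General Renewal Channels}
\subsection{Packet Insertion (Scenario 1)}
We first describe the resampling step used in both scenarios. Fix $m\ge1$ and put $\rho=\epsilon/\sqrt m$. For $1\le i\le m$, Alice draws $X_i'$ from $p_0$ and a Bernoulli variable $b_i$ with mean $\rho$, independently of everything else. If $b_i=1$, we say that $X_i'$ is \emph{offered}. She sets $Y_i=X_i'$ if it is offered and she accepts it, and $Y_i=X_i$ otherwise. Her decision may depend on $X_i$, on $X_i'$, and on the variables she used for earlier gaps. The triple $(X_i,X_i',b_i)$ plays no part in earlier gaps.

To measure the time she can gain or lose in this way, let $f(x)=x$ for $0<x\le 1$ and $f(x)=0$ otherwise, and define
\[
G_m^{\pm}=\sum_{i=1}^m b_i\,f\big(\pm(X_i'-X_i)\big),\qquad \beta=\EE f(X_1'-X_1).
\]
We have $\beta>0$, since some interval of length one has positive probability and ties have probability zero.

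\begin{lem}\label{lem:offer}
(a) Suppose that $m$ gaps at fixed positions of Alice's output are formed by offers, and that every other gap has pdf $p_0$ given the gaps before it. Then the scheme is $\epsilon$-covert, whatever her acceptance rule.

(b) As $m\to\infty$, both $G_m^{+}/\sqrt m$ and $G_m^{-}/\sqrt m$ converge in probability to $\beta\epsilon$.
\end{lem}

\begin{proof}
(a) For every Borel set $E$,
\[
(1-b_i)\mathbf 1\{X_i\in E\}\ \le\ \mathbf 1\{Y_i\in E\}\ \le\ \mathbf 1\{X_i\in E\}+b_i\mathbf 1\{X_i'\in E\}.
\]
The two outer expressions are independent of the earlier output gaps. Hence, given those gaps, $Y_i$ has a pdf $q$ with $(1-\rho)p_0\le q\le(1+\rho)p_0$. Since $\log x\le x-1$,
\[
\mathcal D(q\|p_0)\le\int_{\{p_0>0\}}\frac{(q-p_0)^2}{p_0}\le\rho^2 .
\]
By the chain rule, $\mathcal D(\PP_1\|\PP_0)\le m\rho^2=\epsilon^2$ for any finite number of observed gaps. By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathcal D/2}\le\epsilon/\sqrt2$. The bound passes to the whole sequence, because every event can be approximated by events that involve finitely many gaps. Thus $\PP_{FA}+\PP_{MD}\ge1-\epsilon/\sqrt2$.

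(b) Each $G_m^\pm$ has mean $\beta\epsilon\sqrt m$ and variance at most $m\rho=\epsilon\sqrt m$. Apply Chebyshev's inequality.
\end{proof}

\begin{thm}\label{th:insert}
Consider Scenario 1, with any pdf $p_0$ of finite mean. There is an $\epsilon$-covert scheme that inserts $k=\lfloor\lambda\beta\epsilon\sqrt N/2\rfloor$ packets with delay $1$ in a stream of length $N$.
\end{thm}

\begin{proof}
{\it (Achievability)}

\textbf{Construction:} In the insertion phase, Alice draws $k$ independent gaps from $p_0$ at time $0$ and sends her $k$ packets with these gaps. Let $L$ be their sum, and put $\ell_0=L$. In the catch-up phase, she forwards Jack's first $N$ packets using offers with $m=N$. She accepts an offer exactly when
\[
0<X_i-X_i'\le\ell_{i-1}.
\]
For $i>N$ she takes $Y_i=X_i$. By~\eqref{eq:lag}, the lags are nonincreasing and nonnegative. She can compute $\ell_i$ at time $\tau_i$, so she can always keep this schedule.

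\textit{Analysis}: ({\em Covertness}) Lemma~\ref{lem:offer}(a) applies.

({\em Delay}) If $\ell_N>1$, then every lag up to $\ell_N$ exceeded $1$. Alice therefore accepted every offer with $0<X_i-X_i'\le1$, and so $1<\ell_N\le L-G_N^-$. But $L/\sqrt N\to\beta\epsilon/2$ in probability by the weak law of large numbers, while $G_N^-/\sqrt N\to\beta\epsilon$ by Lemma~\ref{lem:offer}(b). Hence $\PP(\ell_N>1)\to0$.
\end{proof}

If a final delay of order $\sqrt N$ is acceptable, as it is in~\cite{source}, the catch-up phase can be omitted. The output is then exactly a renewal process with pdf $p_0$, and nothing remains to be proved. A similar observation, with Alice's packets taking the slots of Jack's, appears in~\cite{journal}. The catch-up phase shows that the result does not depend on leaving a backlog. The same observation hides any number of packets if the delay is unlimited, so a converse must restrict either the delay or the scheme. We treat both restrictions.

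\begin{thm}\label{th:converse}
Consider Scenario 1, and suppose that $p_0$ has finite variance $\sigma^2$. For every $\alpha>0$, Willie has a test with $\PP_{FA}\le\alpha$ for which $\PP_{MD}\to0$ in each of the following cases.
\begin{enumerate}
\item[(i)] Alice inserts $k=\omega(\sqrt N)$ packets with delay $\mathcal O(\sqrt N)$, by any scheme.
\item[(ii)] Alice inserts $\omega(\sqrt N)$ packets, with any delay, by the two-phase scheme of~\cite{source}. That is, for a fixed $0<\psi<1$, she sends only Jack's packets until time $\tau_{\lfloor\psi N\rfloor}$. From then until $\tau_N$, her gaps are i.i.d.\ copies of $(1-\rho)X_1$, and each packet is her own with probability $\rho=\rho(N)$.
\end{enumerate}
\end{thm}

\begin{proof}
{\it (Converse)} Let $t_j$ be the time of the $j$th packet that Willie sees. He declares $H_1$ if
\[
\max_{j\le 2N}|t_j-j/\lambda|\ge u,\qquad u=\sigma\sqrt{2N/\alpha}.
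\]
Kolmogorov's maximal inequality gives $\PP_{FA}\le 2N\sigma^2/u^2=\alpha$. Below, $\mathcal O_P(\sqrt N)$ denotes a term that is bounded in probability after division by $\sqrt N$.

In case (i), we may assume $k\le N$. With probability tending to one,
\[
t_{N+k}\le\tau_N+\mathcal O(\sqrt N)=N/\lambda+\mathcal O_P(\sqrt N).
\]
This is below $(N+k)/\lambda$ by $k/\lambda-\mathcal O_P(\sqrt N)$, which exceeds $u$ with probability tending to one.

In case (ii), we must have $\rho\sqrt N\to\infty$. Otherwise, along a subsequence, the second phase would contain at most $2N$ packets with high probability, of which only $\mathcal O_P(\sqrt N)$ would be Alice's. Let $n=\lfloor(1-\psi)N/2\rfloor$. With probability tending to one, the second phase contains at least $n+1$ packets. The gaps between the first $n+1$ of them sum to $n/\lambda-\rho n/\lambda+\mathcal O_P(\sqrt N)$. Since $\rho n/u\to\infty$, with probability tending to one either the first or the last of these packets has $|t_j-j/\lambda|\ge u$. Both have index at most $2N$.
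\end{proof}

\subsection{Packet Timing (Scenario 2)}
Let $V_i$ be the time that packet $i$ spends waiting and in service at the queue. Let $D_i$ be the time between departures $i-1$ and $i$. With $x^+=\max\{x,0\}$,
\begin{equation}\label{eq:queue}
V_i=(V_{i-1}-Y_i)^++S_i,\qquad D_i=(Y_i-V_{i-1})^++S_i .
\end{equation}
We need to know only that the queue forgets its initial state and is sometimes idle.

\begin{lem}\label{lem:queue}
Let $(Y_i)_{i\in\mathbb Z}$ and $(S_i)_{i\in\mathbb Z}$ be independent i.i.d.\ sequences of nonnegative variables with $\EE S_1<\EE Y_1<\infty$. Then
\[
V_i^*=\sup_{j\le i}\Big(S_j+\sum_{j<l\le i}(S_l-Y_l)\Big)
\]
is an almost surely finite, stationary solution of the first recursion in~\eqref{eq:queue}. Almost surely, the solution started from any finite $V_0$ equals $V_i^*$ for all large $i$. Moreover, $\PP(Y_1>V_0^*)>0$.
\end{lem}

\begin{proof}
The recursion reads $V_i=\max\{S_i,\,V_{i-1}+S_i-Y_i\}$, and $V^*$ satisfies it. By the strong law of large numbers, the terms of the supremum tend to $-\infty$ as $j\to-\infty$, so $V_i^*$ is finite. Unrolling the recursion writes $V_i$ as a maximum of terms, one of which is $S_i\ge0$. The only term that involves $V_0$ is $V_0+\sum_{l=1}^i(S_l-Y_l)$, which is eventually negative. Hence any two solutions eventually agree. Finally, if $Y_1\le V_0^*$ almost surely, then stationarity gives $V_i^*=V_0^*+\sum_{l=1}^i(S_l-Y_l)\to-\infty$, which is impossible.
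\end{proof}

We now fix two constants. Let $X$ and $X'$ have pdf $p_0$, let $S$ be a service time, and let $V$ have the law of $V_0^*$ when the gaps have pdf $p_0$. Take the four variables independent, and put
\[
\varphi(x)=\frac{x}{1+x},\qquad g(y)=\varphi\big((y-V)^++S\big).
\]
The random function $g$ is nondecreasing, and it is strictly increasing on $[V,\infty)$. So $g(X)\ne g(X')$ almost surely on the event $\{X>V\}$, which has positive probability by Lemma~\ref{lem:queue}. We can therefore choose a finite $B$ such that
\begin{equation}\label{eq:theta}
\theta=\tfrac12\,\EE\Big[\,|g(X)-g(X')|\;\mathbf 1\{\max(X,X')\le B\}\Big]>0 .
\end{equation}
Both $B$ and $\theta$ depend only on $p_0$ and the law of the service time.

\begin{thm}\label{th:timing}
Consider Scenario 2, with any pdf $p_0$ of finite mean $1/\lambda$ and any i.i.d.\ service times of mean $1/\mu<1/\lambda$. For every $\epsilon$ and $\zeta$, and all sufficiently large $N$, there is an $\epsilon$-covert, $\zeta$-reliable scheme that conveys at least $\theta^2N/20$ bits in a stream of length $N$.
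\end{thm}

\begin{proof}
{\it (Achievability)}

\textbf{Construction:} In the buffering phase, Alice forwards the first $m$ packets using offers, and accepts whenever $X_i'>X_i$. Her lag starts at $0$ and never decreases, and $\ell_m\ge G_m^+$. By Lemma~\ref{lem:offer}(b), we can fix $m$, \emph{independent of $N$}, such that
\begin{equation}\label{eq:reserve}
\PP(\ell_m<2B)\le\zeta/2 .
\end{equation}
If $\ell_m<2B$, she gives up and forwards all later packets with lag $\ell_m$.

Let $n=\lfloor(N-m)/2\rfloor$ and $M=\lceil e^{n\theta^2/9}\rceil$. The codebook consists of independent uniform signs $c_j(w)\in\{-1,+1\}$, for $1\le j\le n$ and messages $1\le w\le M$. From here on, we renumber the packets so that the buffering phase ends with packet $0$, and we write $\ell\ge2B$ for its lag.

In the transmission phase, Alice sends $w$ by treating each pair $(X_{2j-1},X_{2j})$, $1\le j\le n$, as follows:
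\begin{itemize}
\item If both gaps are at most $B$, she outputs the longer one first when $c_j(w)=+1$, and the shorter one first when $c_j(w)=-1$.
\item Otherwise, she leaves the pair unchanged.
\end{itemize}
All later gaps are unchanged. Only gaps are exchanged, and the packets stay in order.

Every pair keeps its sum, so packet $2j-2$ leaves at time $\tau_{2j-2}+\ell\ge\tau_{2j-2}+2B$. By then Alice knows whether both of the next two gaps are at most $B$. If they are, she already holds both packets. If not, she forwards each with lag $\ell$. Thus she never lacks a packet that she has to send.

Bob computes $U_j=\varphi(D_{2j-1})\in[0,1]$. He outputs the message $w$ that satisfies
\begin{equation}\label{eq:decoder}
\sum_{j=1}^n c_j(w)U_j>n\theta/2,
\end{equation}
provided that there is exactly one.

\textit{Analysis}: ({\em Covertness}) Fix the message. Two i.i.d.\ gaps are exchangeable, and the event that both are at most $B$ is symmetric. Ordering them by an independent uniform sign therefore leaves their joint law unchanged. So, whether or not Alice gives up, the gaps after the buffering phase are i.i.d.\ with pdf $p_0$ and independent of that phase. Lemma~\ref{lem:offer}(a) applies.

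({\em Reliability}) Consider the ideal system in which the queue receives the reordered gaps whatever the value of $\ell$. By~\eqref{eq:reserve}, it differs from the real system with probability at most $\zeta/2$. It suffices to show that Bob's error probability in the ideal system tends to zero.

Let $w$ be the message sent, and write $c_j=c_j(w)$. The blocks
\[
\Xi_j=(c_j,X_{2j-1},X_{2j},S_{2j-1},S_{2j}),\qquad 1\le j\le n,
\]
are i.i.d. Extend them by fresh blocks to an i.i.d.\ sequence indexed by $\mathbb Z$. As shown above, the reordered gaps $Y_i$ are i.i.d.\ with pdf $p_0$, so Lemma~\ref{lem:queue} applies to them. Put
\[
U_j^*=\varphi\big((Y_{2j-1}-V_{2j-2}^*)^++S_{2j-1}\big).
\]
Then $c_jU_j^*$ is a fixed bounded function of $(\Xi_j,\Xi_{j-1},\dots)$. By Birkhoff's ergodic theorem for i.i.d.\ sequences, its averages converge almost surely to $\EE[c_1U_1^*]$.

The variable $V_0^*$ is independent of $\Xi_1$. Average over $c_1$ first, with $g$ formed from $V_0^*$ and $S_1$. A pair left unchanged contributes $0$, and a pair with both gaps at most $B$ contributes $\frac12|g(X_1)-g(X_2)|$. Hence $\EE[c_1U_1^*]=\theta$ by~\eqref{eq:theta}.

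The actual sojourn time $V_0$ is finite, and the joint law of $V_0$ and the blocks does not depend on $N$. By~\eqref{eq:queue} and Lemma~\ref{lem:queue}, $U_j=U_j^*$ for all large $j$. Therefore $\frac1n\sum_{j\le n}c_jU_j\to\theta$ almost surely, and $w$ satisfies~\eqref{eq:decoder} with probability tending to one.

Every other codeword is independent of $(U_j)$. Hoeffding's inequality~\cite{hoeffding} states that $\PP(\sum_{j\le n}s_ju_j\ge a)\le e^{-a^2/(2n)}$ for independent uniform signs $s_j$, fixed $|u_j|\le1$, and $a>0$. The probability that some other codeword satisfies~\eqref{eq:decoder} is thus at most
\[
(M-1)\,e^{-n\theta^2/8}\le e^{-n\theta^2/72}\longrightarrow0 .
\]

({\em Number of Covert Bits}) Since $m$ is fixed, $\log_2M\ge n\theta^2/9\ge\theta^2N/20$ for all large $N$.
\end{proof}

\section{Discussion}
Theorems~\ref{th:insert}, \ref{th:converse}, and~\ref{th:timing} imply Theorems~3, 4, and~5 of~\cite{source}, respectively. The achievability results need no smoothness of $p_0$ and no finite variance. For instance, they cover uniform gaps, which~\cite{source,journal} exclude because a rescaled gap can leave the support of $p_0$. A resampled or swapped gap never does. Theorem~\ref{th:timing} also needs neither exponential service nor the positivity of~\eqref{eq:oldrate}.

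The same steps handle the model of~\cite{journal}, in which Bob may also hold packets and Willie may sit on either side of him. Let $m=\lfloor N/2\rfloor$. Bob applies the buffering phase of Theorem~\ref{th:timing} to the first $m$ packets and gains a lag $\ell_m\ge G_m^+$. Alice forwards these packets untouched. She then runs the insertion phase of Theorem~\ref{th:insert} with $k=\lfloor\lambda\beta\epsilon\sqrt m/2\rfloor$, and forwards the remaining packets with lag $L$. Bob reads $L$ from the arrival times of her packets and holds each later packet for $\ell_m-L$, which is nonnegative with probability tending to one. Before Bob, the stream has exactly the law $\PP_0$. After Bob, it agrees with probability tending to one with a stream covered by Lemma~\ref{lem:offer}(a). There, $\PP_{FA}+\PP_{MD}\ge1-\epsilon/\sqrt2-o(1)\ge1-\epsilon$ for large $N$.

Like the theorems of~\cite{source}, ours determine orders of growth, and we have not optimized the constants. In particular, we do not rederive the capacity bound~\eqref{eq:oldrate}, which is an intermediate step in~\cite{source}, and $\theta^2/20$ can be far below the capacity of the queue per packet. On the other hand, the scheme of~\cite{source} encodes on only a fraction of the stream, and that fraction vanishes as $\epsilon\to0$ or $\zeta\to0$. In Theorem~\ref{th:timing}, these targets affect only the length of the buffering phase and how large $N$ must be.

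\section{Conclusion}
We have given simpler proofs of the results of~\cite{source} for renewal channels whose gaps have a density and a finite mean. Resampling a gap with probability of order $1/\sqrt N$ lets Alice covertly recover the time taken by order $\sqrt N$ inserted packets. This order is optimal when the variance is finite and the delay is $\mathcal O(\sqrt N)$. With a secret codebook, a constant lag lets her swap adjacent gaps indefinitely, and the swaps carry order $N$ bits through any stable first-in-first-out single-server queue with i.i.d.\ service times.

\begin{thebibliography}{99}
\bibitem{bash}
B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, pp.~1921--1930, 2013.

\bibitem{poisson}
R.~Soltani, D.~Goeckel, D.~Towsley, and A.~Houmansadr, ``Covert communications on Poisson packet channels,'' in \emph{Proc. 53rd Allerton Conf.}, pp.~1046--1052, 2015. arXiv:1610.00381.

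\bibitem{source}
R.~Soltani, D.~Goeckel, D.~Towsley, and A.~Houmansadr, ``Covert communications on renewal packet channels,'' in \emph{Proc. 54th Allerton Conf.}, 2016. Theorem numbers refer to arXiv:1610.00368.

\bibitem{journal}
R.~Soltani, D.~Goeckel, D.~Towsley, and A.~Houmansadr, ``Fundamental limits of covert packet insertion,'' arXiv:1903.11640, 2019.

\bibitem{mukherjee}
P.~Mukherjee and S.~Ulukus, ``Covert bits through queues,'' arXiv:1608.04727, 2016.

\bibitem{ezzeddine}
I.~M. Ezzeddine, ``Achievable rates for queue-based timing stegocodes,'' M.S. thesis, University of Illinois at Urbana-Champaign, 2010.

\bibitem{ryabko}
B.~Ryabko and D.~Ryabko, ``Provably secure universal steganographic systems,'' arXiv:cs/0606085, 2006.

\bibitem{hopper}
N.~Hopper, J.~Langford, and L.~von Ahn, ``Provably secure steganography,'' in \emph{Advances in Cryptology (CRYPTO)}, LNCS 2442, pp.~77--92, 2002.

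\bibitem{lindley}
D.~V. Lindley, ``The theory of queues with a single server,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, pp.~277--289, 1952.

\bibitem{loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, pp.~497--520, 1962.

\bibitem{av}
V.~Anantharam and S.~Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~4--18, 1996.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\end{thebibliography}
\end{document}
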